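Claude

*Autonomous unpublished manuscript*

UDC 517.9

# On smoothness and $W_p^1$-solvability in the damping problem for a control system on a tree with global time-proportional delay

**Abstract.** We study the boundary value problem for the least-energy damping of a pantograph control system on a finite temporal tree. Our hypothesis on the leading coefficients covers retarded systems and the neutral systems treated earlier on an interval and on a star. The optimal trajectory is shown to be piecewise entire. For retarded systems we bound its derivatives of all orders off an explicit countable set, with a growth rate that is generically exact. For neutral systems we find an explicit range of $p$ in which the problem is uniquely solvable in $W_p^1$. Below this range the solution set is infinite-dimensional. Above it there is no solution, provided that the least energy is positive and the coefficients of the first edge satisfy explicit nonresonance conditions.

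**Keywords:** pantograph equation, temporal graph, global delay, optimal control, smoothness of generalized solutions, $q$-difference equation.

## 1. Introduction

The damping problem asks for a control of least energy that brings a system with aftereffect to rest by a given time. It goes back to Krasovskii [1] for retarded equations with constant delay, and to Skubachevskii [2] for neutral ones. Using his notion of global delay [3], Buterin [4, 5] posed it on temporal trees, whose branches represent alternative scenarios.

For a time-proportional delay, Rossovskii [6] considered the system
$$y'(t)+ay'(t/q)+by(t)+cy(t/q)=u(t),\qquad y(0)=y_0,\qquad q>1, \tag{1}$$
and minimized $\int_0^Tu^2\,dt$ subject to $y=0$ on $[T/q,T]$. Lednov [7, 8, 9] studied this problem on graphs, with coefficients $a_j,b_j,c_j$ on the edge $e_j$ and with the process starting on $e_1$. In each setting the minimizer is characterized by a second-order boundary value problem $\mathcal B$. Under the assumptions on edge lengths made in those papers, the following is known.

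**Theorem 1** ([6–9]). *The problem $\mathcal B$ has exactly one solution in $W_2^1$ in each of these cases:*

1. *the graph is an interval and $|a|\ne q^{-1/2}$;*
2. *the graph is a star or a tree and all $a_j$ vanish;*
3. *the graph is a star, $|a_1|\neq q^{-1/2}$, and $a_j\ne0$ for some $j\ge2$.*

*In cases 2 and 3, $\|y\|_{W_2^1}\le C|y_0|$. In case 2, $y$ belongs to $W_2^2$ on each edge after the terminal segments are removed.*

We strengthen both the smoothness assertion and the classes of existence and uniqueness. We work on an arbitrary finite tree under condition (H) of Section 2, which holds in all three cases. Put
$$\delta=\Big|\log_q|a_1|+\frac12\Big|,\qquad \delta=\infty\ \text{ if }a_1=0 .$$

Our main result, Theorem 7, states that for $1\le p<\infty$ the problem $\mathcal B$ is uniquely solvable in $W_p^1$, with $\|y\|_{W_p^1}\le C|y_0|$, whenever
$$-\delta<\frac1p-\frac12\le\delta . \tag{2}$$
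Rossovskii's condition says exactly that $p=2$ satisfies (2). The right inequality is always necessary. The left one is necessary when the least energy is positive and $a_1,b_1,c_1$ avoid explicit resonances. On an interval it is necessary whenever $y_0\neq0$.

We also prove that the optimal trajectory is piecewise entire (Theorem 3) and describe its singularity at the root (Theorem 6). For retarded systems, including that of [7], Theorem 4 replaces $W_2^2$ by $W^2_\infty$ and gives $|y^{(n)}|\le C^{n+1}q^{n^2/2}|y_0|$ off a countable set. It also shows that generically $y\notin W_1^3$ on the first edge when the tree has more than one edge.

The main difficulty in the negative results is that singularities produced by different branches may cancel on the first edge, and sometimes they do (Example 3). We show that cancellation forces either a rational solution of a certain $q$-difference equation or a quasi-polynomial control. Both are excluded away from the resonances (Theorem 5).

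Loss of smoothness is a classical feature of differential-difference boundary value problems [2, 10]. For damping with constant delays it was studied by Adkhamova [11]. We borrow from [2, 6] the device of replacing a function by the vector of its restrictions to subintervals. Singularities at the fixed point and infinite-dimensional kernels are familiar in Rossovskii's theory of equations with contractions [6]; see also [12] for weighted spaces. For the Cauchy problem (1), the dependence of uniqueness on the smoothness class is discussed in [13]. The divergent series in Theorem 4 is the usual one for the advanced pantograph equation [14]. The examination of extreme poles in Lemma 6 is a standard tool for $q$-difference equations [15].

Sections 2 and 3 set up the problem and adapt the $W_2^1$ theory of [6–9]; no new idea is needed there. Section 4 treats piecewise analyticity, Section 5 the singularities near the root, and Section 6 solvability in $W_p^1$.

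## 2. Statement of the variational problem on a tree

Let $\Gamma$ be a compact metric tree with edges $e_1,\dots,e_m$, $m\ge1$, whose root $v_0$ belongs only to $e_1$. The edge $e_j$ is directed away from the root and ends at $v_j$. Let $V_j$ be the set of indices of the edges that start at $v_j$. For $j\geq1$, the vertex $v_j$ is a *leaf* if $V_j=\varnothing$ and is *internal* otherwise.

The distance $|x|$ from the root is the time at $x$, and all derivatives are taken with respect to it. We put $\tau_j=|v_j|$ and identify $e_1$ with $[0,\tau_1]$.

Fix $q>1$. Let $\sigma x$ be the point of the path $[v_0,x]$ with $|\sigma x|=|x|/q$. As in [7], we assume that $\sigma v_j$ is an interior point of $e_j$ for every leaf $v_j$. The tree $\widetilde\Gamma=\sigma\Gamma$ is obtained by deleting the terminal segments $(\sigma v_j,v_j]$. Its vertices are the root, the internal vertices of $\Gamma$, and the images of the leaves under $\sigma$.

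Let the functions $a,b,c,\alpha$ take constant values $a_j,b_j,c_j\in\mathbb R$ and $\alpha_j>0$ on $e_j$. Put $d\mu=\alpha\,dx$, and let $\|\cdot\|$ be the norm of $L_2(\Gamma,\mu)$. The space $W_p^1(\Gamma)$ consists of the continuous functions on $\Gamma$ that belong to $W_p^1$ on each edge. The control system is
$$\ell y(x):=y'(x)+a(x)y'(\sigma x)+b(x)y(x)+c(x)y(\sigma x)=u(x).$$
The damping problem is to minimize $\mathcal J(y)=\|\ell y\|^2$ over all $y\in W_2^1(\Gamma)$ such that
$$y(v_0)=y_0,\qquad y=0\ \text{ on }\Gamma\setminus\widetilde\Gamma. \tag{3}$$
Let $\mathcal W$ be the subspace of $W_2^1(\Gamma)$ defined by (3) with $y_0=0$.

**Example 1.** For $m=1$ this is the problem for (1). For a star with $a=0$, $\tau_1=T_1$ and $\tau_j=T_1+T_j$ $(j\ge2)$, it is the problem of [7].

The following condition is assumed throughout.

**(H)** *Either $qa_1^2<1$, or $qa_1^2>1$ and $a_j\ne0$ on every edge of some path from the root to a leaf.*

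Put
$$\rho=\begin{cases}-qa_1,&qa_1^2<1,\\ -1/a_1,&qa_1^2>1,\end{cases}\qquad \kappa=\max\{1,qa_1^2\}.$$
Then $\delta>0$ and $|\rho|=q^{1/2-\delta}$. Constants denoted by $C$ do not depend on $y_0$.

## 3. Reduction to a boundary value problem

Functions on $\widetilde\Gamma$ are extended by zero. The operators
$$Sf(x)=f(\sigma x),\qquad S^*f(x)=\frac q{\alpha(x)}\sum_{\sigma z=x}\alpha(z)f(z)$$
are bounded on every $L_p(\Gamma)$ and are adjoint with respect to $\mu$. Consider $R=1+aS$ and $P=b+cS$ as operators from $L_p(\widetilde\Gamma)$ to $L_p(\Gamma)$. Their adjoints are
$$R^*f=\big(f+S^*(af)\big)\big|_{\widetilde\Gamma},\qquad P^*f=\big(bf+S^*(cf)\big)\big|_{\widetilde\Gamma}.$$
Under (3) we have $\ell y=Ry'+Py$.

Let $y\in W_p^1(\Gamma)$, $p\ge1$, satisfy (3), and put $u=\ell y$, $\psi=R^*u$. We call $y$ a *solution of the problem $\mathcal B$* if $\psi$ is absolutely continuous on each closed edge of $\widetilde\Gamma$ and
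$$\psi'=P^*u,\qquad \alpha_j\psi_j(v_j)=\sum_{i\in V_j}\alpha_i\psi_i(v_j)\quad\text{at all internal }v_j. \tag{4}$$
Here $\psi_j$ is the restriction of $\psi$ to $e_j$. For $p=2$ this is the notion used in [6–9].

On the first edge,
$$\psi(t)=u(t)+qa_1u(qt),\qquad \psi'(t)=b_1u(t)+qc_1u(qt),\qquad 0<t<\tau_1/q. \tag{5}$$
With $M=R^*R$, every solution satisfies
$$My'=g,\qquad g:=\psi-R^*Py\in L_\infty(\widetilde\Gamma). \tag{6}$$

**Lemma 1.** *A function $y\in W_p^1(\Gamma)$ satisfying (3) solves $\mathcal B$ if and only if*
$$B(y,w):=\int_\Gamma\ell y\,\ell w\,d\mu=0\quad\text{for all Lipschitz }w\in\mathcal W.$$

*Proof.* We have $B(y,w)=\int_{\widetilde\Gamma}(\psi w'+wP^*u)\,d\mu$. Test functions supported inside one edge give the absolute continuity of $\psi$ and the equation in (4). Integration by parts then leaves only the vertex terms. They vanish for all $w$ exactly when the vertex conditions in (4) hold. The same integration by parts proves the converse. ∎

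**Lemma 2.** *We have $\|f\|\le C\|Rf\|$ for all $f\in L_2(\widetilde\Gamma)$. Hence $M$ is boundedly invertible on $L_2(\widetilde\Gamma)$.*

*Proof.* Note that $\|Sf\|_{L_2(0,\tau_1)}=\sqrt q\,\|f\|_{L_2(0,\tau_1/q)}$. If $qa_1^2<1$, this gives
$$\|f\|_{L_2(0,\tau_1)}\le C\|Rf\|. \tag{7}$$

Let $qa_1^2>1$, and take the path in (H). On it $f(t/q)=(Rf-f)(t)/a(t)$, and $f$ vanishes on its terminal segment. Finitely many steps towards the root give $\|f\|_{L_2(\tau_1/q,\tau_1)}\le C\|Rf\|$. Since
$$(\sqrt q\,|a_1|-1)\|f\|_{L_2(0,\tau_1/q)}\le\|Rf\|_{L_2(0,\tau_1)}+\|f\|_{L_2(\tau_1/q,\tau_1)},$$
we again obtain (7).

Finally, choose $n$ with $\sigma^n\Gamma\subset e_1$ and apply (7) to the last term of
$$f=\sum_{k<n}(-aS)^kRf+(-aS)^nf.\qquad∎$$

**Lemma 3.** *We have $\|w\|_{W_2^1(\Gamma)}\le C\|\ell w\|$ for all $w\in\mathcal W$.*

*Proof.* Lemma 2 gives $\|w'\|\le C(\|\ell w\|+\|w\|)$. The embedding of $\mathcal W$ in $L_2$ is compact, so it suffices to show that $\ell w=0$ implies $w=0$. By the method of steps, it is enough to prove that $w=0$ near the root.

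If $qa_1^2<1$, this follows for small $\varepsilon$ from
$$\|w'\|_{L_2(0,\varepsilon)}\le(\sqrt q\,|a_1|+C\varepsilon)\|w'\|_{L_2(0,\varepsilon)}.$$

Otherwise there is a path $[0,\tau_j]$ from the root to a leaf on which $|a|+|c|>0$. Suppose that $w=0$ on $[\theta,\tau_j]$, where $q\theta\le\tau_j$. This is true for $\theta=\tau_j/q$. Then
$$a(qt)w'(t)+c(qt)w(t)=0\ \text{ on }(\theta/q,\theta),\qquad w(\theta)=0 .$$
The coefficients are piecewise constant and never vanish together, so $w=0$ on $[\theta/q,\theta]$. By induction, $w$ vanishes on the whole path. ∎

**Theorem 2.** *The problem $\mathcal B$ has exactly one solution $y\in W_2^1(\Gamma)$, and $y$ is the unique minimizer of $\mathcal J$. The least energy is*
$$E:=\mathcal J(y)=-\alpha_1\psi(0)y_0. \tag{8}$$
*If $y_0\ne0$ and $|a|+|c|>0$ on some path from the root to a leaf, then $E>0$.*

*Proof.* Fix a Lipschitz function $\Phi$ satisfying (3) with $\Phi(v_0)=1$. By Lemma 3, $B$ is an equivalent inner product on $\mathcal W$. So exactly one $y\in y_0\Phi+\mathcal W$ satisfies $B(y,w)=0$ for all $w\in\mathcal W$. Lipschitz functions are dense in $\mathcal W$. The first assertion therefore follows from Lemma 1 and the identity $\mathcal J(y+w)=\mathcal J(y)+\mathcal J(w)$.

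By (4), $E=\int_{\widetilde\Gamma}(\psi y)'d\mu$, which gives (8). If $E=0$, the last part of the proof of Lemma 3 applies to $y$ and gives $y_0=0$. ∎

From now on, $y$, $u$ and $\psi$ refer to this optimal trajectory. They depend linearly on $y_0$, so any finite norm of them is bounded by $C|y_0|$.

## 4. Piecewise analyticity

Put
$$\Theta=\{q^n\tau_j:\ n\in\mathbb Z,\ 1\le j\le m\},\qquad \Sigma=\{v_0\}\cup\{x\in\Gamma:\ |x|\in\Theta\}.$$
The components of $\Gamma\setminus\Sigma$ are called *cells*. A cell is an open subinterval of an edge, and it lies either in $\widetilde\Gamma$ or outside it. The map $\sigma$ takes each cell onto a cell. Cells accumulate only at the root.

Let $\tau=\max_j\tau_j$. The set $\Theta$ cuts $(\tau/q,\tau)$ into finitely many intervals $I$. Let $\mathcal K_I$ be the family of cells $K$ whose time interval is $q^{-k}I$ for some $k=k(K)\ge0$. For a function $f$ and $s\in I$, define the vector $\hat f(s)$ indexed by $\mathcal K_I$: its $K$th entry is the value of $f$ at the point of $K$ with time $q^{-k(K)}s$.

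Let $H_I$ be the space $\ell_2(\mathcal K_I)$ with weights $\alpha|_K\,q^{-k(K)}$. Let $\widetilde H_I$ be the subspace of vectors supported on the cells in $\widetilde\Gamma$. Then
$$\|f\|^2=\sum_I\int_I\|\hat f(s)\|_{H_I}^2\,ds .$$

In this representation $R$ and $P$ act as bounded operators $R_I,P_I:\widetilde H_I\to H_I$ that do not depend on $s$. Their matrices have finitely many nonzero entries in each row and column. Lemma 2, applied to constant vector functions, shows that $M_I=R_I^*R_I$ is boundedly invertible on $\widetilde H_I$.

**Theorem 3.** *On every cell, $y$ and $u$ are restrictions of entire functions of exponential type.*

*Proof.* Let $\Lambda=\operatorname{diag}(q^{-k(K)})$, so that $\|\Lambda\|\le1$. Since $y$ and $\psi$ belong to $W_2^1$ on the edges of $\widetilde\Gamma$, we have $\hat y,\hat\psi\in W_2^1(I;\widetilde H_I)$. By (4) and (6),
$$\frac{d\hat y}{ds}=\Lambda\widehat{y'},\qquad \frac{d\hat\psi}{ds}=\Lambda P_I^*\hat u,$$
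where
$$\widehat{y'}=M_I^{-1}(\hat\psi-R_I^*P_I\hat y),\qquad \hat u=R_I\widehat{y'}+P_I\hat y .$$
Thus $Z=(\hat y,\hat\psi)$ satisfies $dZ/ds=A_IZ$ with a constant bounded operator $A_I$. Hence $Z(s)=e^{(s-s_0)A_I}Z(s_0)$ for $s,s_0\in I$. Every entry of $\hat y$ and $\hat u$ is a bounded linear functional of $Z$. ∎

For retarded systems we can also describe how the pieces fit together. For $x\in\widetilde\Gamma\setminus\{v_0\}$, let $d(x)$ be the least value of $i+k$, with $i,k\ge0$, such that $\sigma^ix=\sigma^kv$ for some vertex $v\ne v_0$ of $\widetilde\Gamma$. Let $\nu(f,t)$ be the least $n\geq0$ such that $f^{(n)}$ has a jump at $t$. Both numbers may be infinite.

**Theorem 4.** *Let $a_1=\dots=a_m=0$.*

1. *The function $y$ belongs to $W_\infty^2$ on every edge of $\widetilde\Gamma$, and*
$$|y^{(n)}(x)|\le C^{n+1}q^{n^2/2}|y_0|,\qquad x\notin\Sigma,\quad n\ge0, \tag{9}$$
*with $C$ independent of $x$ and $n$.*
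2. *Near each interior point $x$ of an edge of $\widetilde\Gamma$, the function $y$ is of class $C^{d(x)}$.*
3. *If $c_1\ne0$, then $\nu(y,t/q)=\nu(y,t)+1$ for $0<t<\tau_1$.*
4. *Let $m\ge2$ and $y_0\ne0$. For $(b,c)\in\mathbb R^{2m}$ outside the zero set of a nonzero real-analytic function,*
$$\nu(y,q^{-k}\tau_1)=k+1=d(q^{-k}\tau_1)+1,\qquad k\ge1 .$$
*For such coefficients, $y\notin W_1^3[0,\tau_1]$.*
5. *Let $E>0$, $c_1\ne0$, and $b_1\ne-q^nc_1$ for all $n\ge1$. Then, with limits at the root taken outside $\Sigma$,*
$$y^{(n+1)}(+0)\sim\psi(0)\prod_{i=1}^n(b_1+q^ic_1),\qquad n\to\infty .$$
*Thus the growth in (9) is exact up to a factor exponential in $n$, and the Taylor series at the root diverges.*

*Proof.* Here $\psi=u$ on $\widetilde\Gamma$, and
$$y'=u-Py,\quad u'=P^*u\quad\text{on }\widetilde\Gamma;\qquad y=0,\quad u=cSy\quad\text{off }\widetilde\Gamma. \tag{10}$$

1\. Let $\gamma_n=\sup_{\Gamma\setminus\Sigma}(|y^{(n)}|+|u^{(n)}|)$. Then $\gamma_0\le C|y_0|$. On cells,
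$$(Sf)^{(n)}=q^{-n}Sf^{(n)},\qquad (S^*f)^{(n)}=q^nS^*f^{(n)}.$$
Differentiating (10), we bound first $y^{(n+1)}$ and then $u^{(n+1)}$, and obtain $\gamma_{n+1}\le Cq^n\gamma_n$. This gives (9). By (10), $y'$ is absolutely continuous on each edge of $\widetilde\Gamma$, so $y\in W_\infty^2$ there.

2\. We show by induction on $n\ge1$ that $y\in C^n$ near $x$ whenever $d(x)\ge n$. For $n=1$ this follows from (10).

Let $d(x)\ge n+1$. Then $d(\sigma x)\ge n$. Every $z$ with $\sigma z=x$ either lies in $\widetilde\Gamma$ and has $d(z)\ge n$, or is an interior point of a terminal segment. So none of these points is a vertex, and $y\in C^n$ near each of them and near $x$. Hence $u=y'+Py$ is of class $C^{n-1}$ near $x$ and near every such $z$. Now (10) gives $u\in C^n$, and then $y\in C^{n+1}$, near $x$.

3\. If $f$ is continuous at $t$, then $\nu(f'+\beta f,t)=\nu(f,t)-1$ for any constant $\beta$. Thus (5) gives $\nu(u,q^{-k}t)=\nu_0+k$, where $\nu_0=\nu(u,t)$.

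Put $n_k=\nu(y,q^{-k}t)\ge1$. The equation $y'+b_1y=u-c_1Sy$ gives
$$n_k\ge1+\min\{\nu_0+k,\ n_{k+1}\},$$
with equality if the two numbers in braces differ. Iteration yields $n_k\ge\nu_0+k+1$ for all $k$. This settles the case $\nu_0=\infty$. If $\nu_0<\infty$, it shows that $n_{k+1}>\nu_0+k$, and therefore $n_k=\nu_0+k+1$.

4\. We may take $y_0=1$. By (10), $y'$ is continuous on $e_1$, and the jump of $y''$ at $\tau_1/q$ equals
$$J=\frac q{\alpha_1}\sum_{j\in V_1}\alpha_jc_j\psi_j(v_1)-qc_1\psi_1(v_1).$$
The form $B$ is polynomial in $(b,c)$ and is coercive for every $(b,c)$. Hence $y$ and $\psi$ depend analytically on $(b,c)$ in the edgewise $W_2^1$ norms, and $J$ is real-analytic.

At $b=c=0$ we have $E=\|y'\|^2>0$, so $\psi_1(v_1)=\psi(0)\neq0$ by (8). It follows that $J\ne0$ for $b=0$ and $c=(c_1,0,\dots,0)$ with small $c_1\ne0$. Thus $c_1J\not\equiv0$.

Wherever $c_1J\ne0$, assertion 3 gives $\nu(y,q^{-k}\tau_1)=k+1$. Also $d(q^{-k}\tau_1)=k$, since every vertex $v\neq v_0$ of $\widetilde\Gamma$ has $|v|\ge\tau_1$.

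5\. Differentiate (5) and the equation $\ell y=u$ on cells. By induction, all the limits exist, and
$$u^{(n)}(+0)=\psi(0)\prod_{i=1}^n(b_1+q^ic_1)=y^{(n+1)}(+0)+(b_1+q^{-n}c_1)y^{(n)}(+0).$$
These numbers are nonzero by (8). The ratios $\xi_n=y^{(n+1)}(+0)/u^{(n)}(+0)$ satisfy
$$\xi_n=1-\frac{b_1+q^{-n}c_1}{b_1+q^nc_1}\,\xi_{n-1}.$$
The fraction tends to zero, so $\xi_n\to1$. ∎

## 5. Singularities near the root

We first solve the equation $Mf=g$ near the root.

**Lemma 4.** *Let $f\in L_p(\widetilde\Gamma)$, where $1\le p<\infty$ and $1/p\le1/2+\delta$. If $g=Mf$ is bounded, then*
$$f(t)-\rho f(qt)=\frac1\kappa\sum_{n=0}^\infty\Big(\frac\rho q\Big)^ng(q^{-n}t)\quad\text{for a.e. }t\in(0,\tau_1/q). \tag{11}$$

*Proof.* Denote the left side by $\eta(t)$. For $t<\tau_1/q$,
$$Mf(t)=(1+qa_1^2)f(t)+a_1f(t/q)+qa_1f(qt)=\kappa\Big(\eta(t)-\frac\rho q\,\eta(t/q)\Big). \tag{12}$$
Iterating $n$ times gives a partial sum of (11) and the remainder $(\rho/q)^n\eta(q^{-n}t)$.

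Since $\eta\in L_p$, the series $\sum_nq^{-n}|\eta(q^{-n}t)|^p$ converges for a.e. $t$. Hence $\eta(q^{-n}t)=o(q^{n/p})$. As $|\rho/q|=q^{-1/2-\delta}\le q^{-1/p}$, the remainder tends to zero. ∎

Next we show that the singularities on the first edge cannot all disappear. We say that condition **(N)** holds if $y_0\ne0$ and at least one of the following is true:

- **(N1)** $E>0$, and $\ a_1^2\ne q^n$, $\ b_1^2\ne q^nc_1^2$, $\ a_1^2b_1^2\ne q^nc_1^2$ for all $n\in\mathbb Z$;
- **(N2)** $a_1=0$ and $c_j\ne0$ for all $j$;
- **(N3)** $m=1$ and $|a_1|+|c_1|>0$.

By Theorem 2, $E>0$ in all three cases.

Until the end of the proof of Theorem 5, we write $a,b,c$ for $a_1,b_1,c_1$. We put $D=d/dt$ and use $S$ also for the operator $f(t)\mapsto f(t/q)$ on entire functions. A *quasi-polynomial* is a finite sum of terms $p(t)e^{\lambda t}$ with polynomial $p$.

In the next two lemmas we assume that
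$$y\in C^\infty(0,\varepsilon)\quad\text{for some }\varepsilon\in(0,\tau_1/q). \tag{13}$$
The entire functions of Theorem 3 on adjacent cells of $(0,\varepsilon)$ then coincide. So $y=Y$ and $u=U$ on $(0,\varepsilon)$, with $Y$ and $U$ entire. The equations $\ell y=u$ and (5) extend to $\mathbb C$ and take the form
$$U=(D+b)Y+F,\qquad F:=(c+qaD)SY, \tag{14}$$
$$(b-qD)SU+q(c-qaD)U=0. \tag{15}$$
The rest of the tree supplies one more relation.

**Lemma 5.** *Under (13), there are polynomials $\Delta\not\equiv0$ and $\Delta_1$ such that*
$$\Delta(D)U=\Delta_1(D)F \tag{16}$$
*and $0\le\Delta_1(\lambda)\le\Delta(\lambda)$ for all imaginary $\lambda$. If all $c_j\ne0$, they can be chosen with $\Delta(0)>0$ and $\Delta_1(0)>0$.*

*Proof.* Fix a cell $K_0\subset(0,\varepsilon)$. Let $G$ be the finite set of cells $K$ such that $\sigma^nK=K_0$ for some $n=n(K)\ge0$. Let $\widetilde G$ consist of those that lie in $\widetilde\Gamma$. Write $a_K,b_K,c_K,\alpha_K$ for the coefficients on $K$, and put $\omega_K=(\alpha_Kq^{n(K)}/\alpha_1)^{1/2}$.

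For $t\in K_0$, let $x_K(t)$ be the point of $K$ with time $q^{n(K)}t$. Set
$$\mathbf y(t)=\big(y(x_K(t))\big)_{K\in\widetilde G},\qquad \mathbf u(t)=\big(\omega_Ku(x_K(t))\big)_{K\in G}.$$
These vector functions extend to entire ones by Theorem 3. Define a real polynomial matrix $L(\lambda):\mathbb C^{\widetilde G}\to\mathbb C^G$ by
$$(L(\lambda)\xi)_K=\omega_K\big[(q^{-n(K)}\lambda+b_K)\xi_K+(q^{1-n(K)}a_K\lambda+c_K)\xi_{\sigma K}\big],$$
where entries of $\xi$ with indices outside $\widetilde G$ are read as zero. Let $\mathbf e\in\mathbb C^G$ be the unit vector of the index $K_0$. Then
$$\mathbf u=L(D)\mathbf y+F\mathbf e,\qquad L(-D)^T\mathbf u=0. \tag{17}$$
The first equality is $\ell y=u$. The second follows from Lemma 1: for smooth $w$ compactly supported in the cells of $\widetilde G$, and $\mathbf w$ defined like $\mathbf y$,
$$B(y,w)=\alpha_1\int_{K_0}\mathbf u\cdot L(D)\mathbf w\,dt.$$

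Put $Q(\lambda)=L(-\lambda)^TL(\lambda)$ and
$$\Delta=\det Q,\qquad \Delta_1(\lambda)=\Delta(\lambda)-\mathbf e^TL(\lambda)\operatorname{adj}Q(\lambda)\,L(-\lambda)^T\mathbf e .$$
By (17), $Q(D)\mathbf y=-L(-D)^T\mathbf eF$. Apply $\operatorname{adj}Q(D)$ to find $\Delta(D)\mathbf y$, and substitute the result in the $K_0$th row of the first equality in (17). This gives (16).

Let $\lambda\ne0$ be imaginary. The rows of $L(\lambda)$ indexed by $\widetilde G$ form a triangular matrix with nonzero diagonal, so $L(\lambda)$ is injective. Moreover, $L(-\lambda)^T=L(\lambda)^*$. Hence
$$\Delta(\lambda)>0,\qquad \frac{\Delta_1(\lambda)}{\Delta(\lambda)}=\operatorname{dist}^2\big(\mathbf e,\operatorname{ran}L(\lambda)\big)\in[0,1]. \tag{18}$$
The required inequalities at $\lambda=0$ follow by continuity.

Finally, let all $c_j\ne0$, and suppose that $L(0)\xi$ is a multiple of $\mathbf e$. Since $\widetilde\Gamma=\sigma\Gamma$, every $K\in\widetilde G$ equals $\sigma K'$ for some $K'\in G\setminus\{K_0\}$. The row $K'$ reads $b_{K'}\xi_{K'}+c_{K'}\xi_K=0$. Downward induction on $n(K)$ gives $\xi=0$. So $L(0)$ is injective and $\mathbf e\notin\operatorname{ran}L(0)$. Thus (18) holds at $\lambda=0$ with a positive distance. ∎

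**Lemma 6.** *Under (13) and either (N1) or (N2), $U$ is a quasi-polynomial.*

*Proof.* Let $\mathcal E$ be the space of entire functions modulo quasi-polynomials. For every nonzero polynomial $p$, the operator $p(D)$ is bijective on $\mathcal E$. Indeed, the equation $p(D)f=f_1$ has an entire solution for each entire $f_1$, and all its solutions are quasi-polynomials if $f_1$ is one. So $\mathcal E$ is a vector space over the field $\mathbb C(\lambda)$, with $\lambda$ acting as $D$. Since $SD=qDS$, we have $S\,p(\lambda)=p(q\lambda)S$ on $\mathcal E$ for all rational $p$.

Suppose that $U\ne0$ in $\mathcal E$. Then $\Delta_1\not\equiv0$ by (16). The rational function $h=\Delta/\Delta_1$ satisfies $h\ge1$ on the imaginary axis away from its poles, and $F=hU$ in $\mathcal E$. By (14), $(\lambda+b)Y=(1-h)U$, and hence
$$(b+q\lambda)SY=(1-h(q\lambda))SU.$$
Multiply by $(b-q\lambda)(c+qa\lambda)$ and use (14) and (15):
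$$(b^2-q^2\lambda^2)h(\lambda)U=q(c^2-q^2a^2\lambda^2)(h(q\lambda)-1)U .$$
Since $U\ne0$, the two scalar factors are equal. Replacing $\lambda$ by $\lambda/q$, we get
$$(b^2-\lambda^2)\,h(\lambda/q)=q\,(c^2-a^2\lambda^2)\,(h(\lambda)-1). \tag{19}$$

At infinity, $h$ is asymptotic to a nonzero multiple of $\lambda^k$ with $k\ge0$. If $a=0$, the left side of (19) has order $k+2$ and the right side has order at most $k$, which is impossible. It remains to treat (N1) with $a\neq0$.

Suppose that $h$ has a nonzero pole $\lambda_0$. Among its poles in $\lambda_0q^{\mathbb Z}$, let $\lambda_1$ and $\lambda_2=q^n\lambda_1$ have the least and the greatest modulus. The left side of (19) is regular at $\lambda_1$, so $c^2=a^2\lambda_1^2$. The right side is regular at $q\lambda_2$, so $b^2=q^2\lambda_2^2$. Then $a^2b^2=q^{2n+2}c^2$, contrary to (N1).

Thus $h=\sum_{k=k_0}^{k_1}h_k\lambda^k$ with $h_{k_0}h_{k_1}\ne0$. The bound $h\ge1$ gives $k_0\le0\le k_1$. At least one of the following cases occurs.

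- If $k_1>0$, the coefficients of $\lambda^{k_1+2}$ in (19) give $a^2=q^{-k_1-1}$.
- If $k_0<0$, the coefficients of $\lambda^{k_0}$ give $b^2=q^{k_0+1}c^2$.
- If $h$ is constant, then $h=qa^2(h-1)$ and $b^2h=qc^2(h-1)$. Hence $h\neq1$ and $a^2b^2=c^2$.

Each case contradicts (N1). ∎

**Theorem 5.** *Under (N), the optimal trajectory is not infinitely differentiable on any interval $(0,\varepsilon)$.*

*Proof.* Suppose that (13) holds. Since $E>0$, relations (8) and (5) give $U\not\equiv0$.

Assume (N1) or (N2). By Lemma 6, $U$ is a quasi-polynomial. Suppose it has a nonzero exponent $\lambda_0$. Among its exponents in $\lambda_0q^{\mathbb Z}$, let $\lambda_1$ and $\lambda_2=q^n\lambda_1$ have the least and the greatest modulus. The exponent $\lambda_1/q$ can occur only in the first term of (15), so $b=\lambda_1$. The exponent $\lambda_2$ can occur only in the second, so $c=qa\lambda_2$. Hence $c=q^{n+1}ab$, which both (N1) and (N2) exclude.

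Therefore $U$ is a polynomial, say of degree $n$. The leading coefficient in (15) gives
$$b=-q^{n+1}c .$$
This contradicts (N1).

Under (N2) we have $F=cSY$, $\Delta(0)>0$ and $\Delta_1(0)>0$. By (16), $F$ is a quasi-polynomial, and so is $Y$. If $Y$ had nonzero exponents and $\lambda_1$ were one of least modulus, the exponent $\lambda_1/q$ would occur in (14) only in $F$. Thus $Y$ is a nonzero polynomial. Its degree is $n$, because $b+q^{-k}c\ne0$ for all $k\ge0$. By (14), the ratio of the leading coefficients of $U$ and $F$ is
$$\frac{b+q^{-n}c}{q^{-n}c}=1-q^{2n+1}<0 .$$
By (16), the same ratio is $\Delta_1(0)/\Delta(0)>0$, a contradiction.

Finally, assume (N3), and suppose that $u=U$ on $(0,\theta)$. Put $\chi(t)=(u-U)(qt)$ for $t<\min\{\theta,\tau_1/q\}$. By (5) and (15), $a\chi$ is absolutely continuous and $(a\chi)'=c\chi$. Since $\chi=0$ near zero and $|a|+|c|>0$, we get $\chi=0$. By induction, $u=U$ on $(0,\tau_1)$. The method of steps then gives $y=Y$ on $[0,\tau_1]$. So $Y$ vanishes on $[\tau_1/q,\tau_1]$, whence $Y\equiv0$ and $y_0=0$. This contradicts (N). ∎

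We can now describe the trajectory at the root.

**Theorem 6.**

1. *If $\delta>1/2$, then $y'$ has bounded variation on every edge.*
2. *If $\delta=1/2$, then $|y'(t)|\le C|y_0|(1+|\ln t|)$ on $e_1$.*
3. *If $\delta<1/2$, that is, $q^{-1}<|a_1|<1$, then*
$$y'(t)=t^{\delta-1/2}\varphi(t)+r(t),\qquad 0<t<\tau_1. \tag{20}$$
*Here $r\in W_2^1[0,\tau_1]$. The function $\varphi$ is bounded, is continuous on cells, and satisfies $\varphi(t/q)=-\operatorname{sgn}(a_1)\varphi(t)$. Under (N), $\varphi\not\equiv0$.*

*Proof.* By Theorem 3, $y'$ has bounded variation outside any neighbourhood of the root. For $t<\tau_1/q$, the function $g$ in (6) is
$$g(t)=\psi(t)-(Py)(t)-qa_1(Py)(qt). \tag{21}$$
Hence $g\in W_2^1[0,\tau_1/q]$. The maps $g\mapsto g(q^{-n}\,\cdot)$, $n\geq0$, are uniformly bounded on this space and on each $C^k[0,\tau_1/q]$. Lemma 4 with $p=2$ therefore gives
$$y'(t)=\rho y'(qt)+\eta(t),\qquad \eta:=\frac1\kappa\sum_{n\ge0}\Big(\frac\rho q\Big)^ng(q^{-n}\,\cdot)\in W_2^1[0,\tau_1/q]. \tag{22}$$

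Take $y'$ right-continuous and put $I_k=[q^{-k-1}\tau_1,q^{-k}\tau_1]$. For $k\ge2$,
$$\operatorname{Var}_{I_k}y'\le|\rho|\operatorname{Var}_{I_{k-1}}y'+\operatorname{Var}_{I_k}\eta .$$
If $|\rho|<1$, summation over $k$ proves assertion 1. If $|\rho|=1$, then (22) gives $\sup_{I_k}|y'|\le Ck|y_0|$ for $k\geq1$, which proves assertion 2.

If $|\rho|>1$, put
$$r(t)=-\sum_{i\ge1}\rho^{-i}\eta(q^{-i}t),\qquad 0\le t\le\tau_1 .$$
Then $r\in W_2^1[0,\tau_1]$ and $r(t)=\rho r(qt)+\eta(t)$. So $(y'-r)(t)=\rho\,(y'-r)(qt)$. This gives (20) with the stated properties of $\varphi$.

Suppose that $\varphi\equiv0$. Assume $y\in C^k[0,\tau_1]$ and $\psi\in C^k[0,\tau_1/q]$, which is true for $k=0$. By (21) and (22), $g,\eta\in C^k[0,\tau_1/q]$. Hence $y'=r$ and $u$ belong to $C^k[0,\tau_1]$, and $\psi'\in C^k[0,\tau_1/q]$ by (5). By induction, $y\in C^\infty[0,\tau_1]$. Under (N), this contradicts Theorem 5. ∎

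By (20), $u(t)=(1+a_1\rho)\,t^{\delta-1/2}\varphi(t)+O(1)$. Thus under (N) the optimal control is unbounded for $q^{-1}<|a_1|<q^{-1/2}$. For $q^{-1/2}<|a_1|<1$ it is bounded, although $y'$ is not.

**Example 2.** Let $m=1$ and $b=c=0$. Then
$$y'(t)=-\frac{(q-\rho)y_0}{\tau_1}\,(1+\rho+\dots+\rho^{k-1}),\qquad q^{-k-1}\tau_1<t<q^{-k}\tau_1,\quad k\ge1 .$$
Indeed, this function has integral $-y_0$, and $\psi=My'$ is constant by (12). So $y'$ can have jumps in assertion 1, and the logarithm in assertion 2 occurs for $\rho=1$.

**Example 3.** The nonresonance assumptions in (N1) cannot simply be dropped. Let $m=2$, $\tau_2=q^2\tau_1$, $\alpha=1$, $b=c=0$ and $0<a_1\ne q^{-1/2}$. By the intermediate value theorem, there is $a_2>0$ such that
$$(1+qa_2^2)\frac{a_1(1+a_1)}{a_2}-qa_2^3=(1+a_1)(1+qa_1).$$
Let $y$ vanish on $[q\tau_1,\tau_2]$, and let
$$y'=1\ \text{ on }e_1,\qquad y'=\frac{a_1(1+a_1)}{a_2}-a_2\ \text{ on }(\tau_1,q\tau_1).$$
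Direct substitution gives $\psi\equiv(1+a_1)(1+qa_1)$. So $y$ is an optimal trajectory with $E>0$, and it is linear on $e_1$.

## 6. Unique solvability in $W_p^1$

One more auxiliary fact is needed.

**Lemma 7.** *Let $1\le p<2$.*

1. *If $1/p\le1/2+\delta$, then $M$ is injective on $L_p(\widetilde\Gamma)$.*
2. *If $1/p>1/2+\delta$, there is an infinite-dimensional space of functions $z\in W_p^1(\Gamma)$ that satisfy $Mz'=0$ and (3) with $y_0=0$. This space meets $W_2^1(\Gamma)$ only in zero.*

*Proof.* 1\. Let $Mf=0$. By Lemma 4, $f(t)=\rho f(qt)$ for a.e. $t<\tau_1/q$. Only finitely many cells lie outside $(0,\tau_1/q)$, and $\rho^2<q$. Hence $\hat f(s)\in\widetilde H_I$ for a.e. $s\in I$. Since $M_I\hat f(s)=0$ and $M_I$ is invertible on $\widetilde H_I$, we get $f=0$.

2\. Here $\delta<1/2$, so $\rho\ne0$. Fix $I$. Put $\xi_K^0=(q/\rho)^{k(K)}$ for the cells $K\in\mathcal K_I$ in $(0,\tau_1/q)$, and $\xi_K^0=0$ for the others.

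The matrix $M_I$ can be applied to any vector. By (12), $\zeta=M_I\xi^0$ has finitely many nonzero entries, so $\zeta\in\widetilde H_I$. Put $\xi=\xi^0-M_I^{-1}\zeta$, with the inverse taken in $\widetilde H_I$. Then $M_I\xi=0$.

We have $|q/\rho|^p<q<|q/\rho|^2$. Moreover, the weights $q^{-k(K)}$ are summable, so Hölder's inequality applies to $M_I^{-1}\zeta$. It follows that
$$\sum_Kq^{-k(K)}|\xi_K|^p<\infty,\qquad \xi\notin\widetilde H_I .$$

For $\chi\in C_0^\infty(I)$, define $z$ by $\hat z(s)=\chi(s)\Lambda\xi$ on the cells of $\mathcal K_I$, and by $z=0$ elsewhere. Then $\widehat{z'}(s)=\chi'(s)\xi$. Also $z$ tends to zero at the root, because $|q/\rho|<q$. These functions form the required space. ∎

**Theorem 7.** *Assume (H), and let $1\le p<\infty$.*

1. *If $-\delta<1/p-1/2\le\delta$, the problem $\mathcal B$ has exactly one solution in $W_p^1(\Gamma)$. It is the optimal trajectory, it is entire on every cell, and*
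$$\|y\|_{W_p^1(\Gamma)}\le C|y_0| .$$
2. *If $1/p-1/2>\delta$, then for every $y_0$ the solutions of $\mathcal B$ in $W_p^1(\Gamma)$ form an infinite-dimensional affine space.*
3. *If $1/p-1/2\le-\delta$ and (N) holds, then $\mathcal B$ has no solution in $W_p^1(\Gamma)$.*

*In particular, under (N), condition (2) is necessary and sufficient for unique solvability in $W_p^1(\Gamma)$.*

*Proof.* 1\. By Theorems 3 and 6, the optimal trajectory belongs to $W_p^1(\Gamma)$ when $1/p>1/2-\delta$. The estimate follows by linearity.

For $p\ge2$, uniqueness follows from Theorem 2. Let $p<2$, and let $z\in W_p^1(\Gamma)$ be any solution. By (6), $g=Mz'$ is bounded, so $M^{-1}g\in L_2(\widetilde\Gamma)\subset L_p(\widetilde\Gamma)$. Lemma 7 gives $z'=M^{-1}g$. Thus $z\in W_2^1(\Gamma)$, and $z=y$ by Theorem 2.

2\. Here $p<2$, so the optimal trajectory is one solution. Let $z$ belong to the space in part 2 of Lemma 7. Since $Mz'=0$, for Lipschitz $w\in\mathcal W$ we have
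$$B(z,w)=\int_{\widetilde\Gamma}\big(w'\,R^*Pz+w\,P^*\ell z\big)\,d\mu .$$
Here $R^*Pz\in L_\infty$ and $P^*\ell z\in L_1$, so the right side is a bounded functional on $\mathcal W$. By Lemma 3, it equals $B(\tilde z,w)$ for a unique $\tilde z\in\mathcal W$.

By Lemma 1, $z-\tilde z$ solves $\mathcal B$ with $y_0=0$. The linear map $z\mapsto z-\tilde z$ is injective, since $z\notin W_2^1(\Gamma)$ for $z\ne0$.

3\. Here $p>2$ and $\delta<1/2$. A solution in $W_p^1(\Gamma)$ would be the optimal trajectory. By Theorem 6, its derivative has the form (20) with $r$ bounded and $\varphi\not\equiv0$. For $k\ge0$,
$$\int_{q^{-k-1}\tau_1}^{q^{-k}\tau_1}\big|t^{\delta-1/2}\varphi(t)\big|^pdt=q^{k(p(1/2-\delta)-1)}\int_{\tau_1/q}^{\tau_1}\big|t^{\delta-1/2}\varphi(t)\big|^pdt .$$
The last integral is positive and $p(1/2-\delta)\ge1$, so the sum over $k$ diverges. Hence $y'\notin L_p$. ∎

For the retarded systems of [7, 8] we have $\delta=\infty$. Their solution is therefore unique even among all absolutely continuous functions, and it has the smoothness described in Theorems 3 and 4.
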